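\documentclass{article}
\usepackage[totalwidth=14.5cm,totalheight=22.0cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sg}{\Sigma}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Parameterized Complexity of Finding a Prescribed Submatroid in Minor-Closed Classes over $\F$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the problem {\sc Embed2} consists of a set $E$ of vectors over $\F$, the host, and a set $P$ of $k$ vectors, the pattern. The task is to find a cheapest injective linear map that takes $P$ into $E$ and has prescribed values on a given subspace. This is a common generalization of {\sc Subgraph Isomorphism} and of satisfying all but $k$ equations of a linear system over $\F$.

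Let the host and the pattern range over minor-closed classes $\M$ and $\N$ of binary matroids, and let $k$ be the parameter. We classify the complexity for all such pairs. The problem is fixed-parameter tractable if $\M$ omits some binary matroid and $\N$ omits some planar matroid, if $\M$ omits some graphic matroid, or if $\N$ has bounded rank. Otherwise it is W[1]-hard. The first case extends the theorem of Alon, Yuster and Zwick on patterns of bounded treewidth from graphs to every proper minor-closed class of binary matroids. The algorithm is deterministic and does not use the structure theorem for matroid minors.
\end{abstract}

\section{Introduction}\label{sec:i}

Crowston, Gutin, Jones and Yeo \cite{CGJY} studied the problem {\sc MaxLin2-B}[$W$]: given a system $Ax=b$ over $\F$ whose equations have positive integral weights, is there an assignment falsifying weight at most $k$? They showed that it is W[1]-hard with three variables per equation and three occurrences per variable, and tractable as soon as either number is lowered to two. Sparsity, however, is destroyed by a change of variables, which leaves the problem unchanged. An invariant feature of both tractable cases is that the left-hand sides form a graphic matroid. Deleting an equation and enforcing it by substitution are the two minor operations on this matroid. It is therefore natural to ask which small configurations can be found efficiently when a minor is excluded.

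Choose a matrix $H$ whose kernel is the column space of $A$. Its columns correspond to the equations and represent the dual of the matroid of left-hand sides. A set of equations is the set falsified by some assignment exactly when its columns sum to $Hb$. So one looks for a few independent columns with a prescribed sum. We allow arbitrary prescribed sums and arbitrary dependencies.

An instance of {\sc Embed2} consists of sets $E$ (the \emph{host}) and $P$ (the \emph{pattern}) of nonzero vectors over $\F$, a linear map $\psi$ from a subspace of the span $\spn P$ to $\spn E$, and costs $\gamma(p,e)\in\mathbb Z\cup\{\infty\}$. An \emph{embedding} is an injective linear map $\varphi:\spn P\to\spn E$ that extends $\psi$ and satisfies $\varphi(P)\subseteq E$. We seek an embedding minimizing $\sum_{p\in P}\gamma(p,\varphi(p))$. The parameter is $k=|P|$. (Repeated and zero vectors can be allowed too: compute the cost of mapping one class of equal vectors into another by bipartite matching.) Binary matroids are uniquely representable over $\F$. Hence, when $\psi$ is trivial, an embedding exists if and only if the matroid of $E$ has a restriction isomorphic to that of $P$. We write {\sc Embed2}$(\M,\N)$ for the problem in which the matroids of $E$ and $P$ belong to classes $\M$ and $\N$. For matroid terminology see \cite{Oxley}.

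Several cases have been studied. Represent a graph by a unit vector for each vertex and the vector $u+v$ for each edge $uv$, and use the costs to send vertices to vertices. This turns {\sc Subgraph Isomorphism} into {\sc Embed2} with a graphic host. Alon, Yuster and Zwick \cite{AYZ} proved that {\sc Subgraph Isomorphism} is fixed-parameter tractable for patterns of bounded treewidth. Independent patterns give {\sc Space Cover}, in which given vectors are to be spanned by $k$ elements; it includes {\sc Steiner Tree} and {\sc Multiway Cut}. Fomin {\em et al.} proved it fixed-parameter tractable for regular matroids \cite{FGLS}, and for bounded-rank perturbations of graphic matroids and their duals \cite{FGLSZ}. Algorithms for short circuits in such classes appear in \cite{FGLSc,GKO,GK}. For arbitrary patterns, restrictions can be detected in binary hosts of bounded branch-width \cite{Hli} and in regular hosts of locally bounded branch-width \cite{GKO}. To our knowledge, no analogue of the Alon--Yuster--Zwick theorem was known for general minor-closed classes.

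We prove that, for minor-closed classes $\M$ and $\N$ of binary matroids, {\sc Embed2}$(\M,\N)$ is fixed-parameter tractable in each of the following cases and W[1]-hard in all others:
\begin{enumerate}
\item[(A)] $\M$ omits some binary matroid and $\N$ omits some planar matroid, that is, the cycle matroid of some planar graph;
\item[(B)] $\M$ omits some graphic matroid;
\item[(C)] $\N$ has bounded rank.
\end{enumerate}
Case (A) is the main one. It covers all patterns of bounded branch-width in every proper minor-closed class. The degree of the polynomial in the running time depends on the two classes.

The hardness part follows quickly from known results and is given in Section \ref{sec:HR}. The difficulty in (A) is that a matroid has no vertices. A separation of the pattern of order one is described by a single vector, but in a host with $n$ elements this vector may have $n^{\Omega(k)}$ possible images. In Section \ref{sec:SR} we show that every copy of the pattern has a decomposition, adapted to that copy, in which each boundary is controlled by a constant number of vectors. In Section \ref{sec:AR} we compute a short list containing all these boundaries and run a dynamic program over it. We use the grid theorem for matroids \cite{GGWgrid}, but not the structure theory announced in \cite{GGWhc}. Section \ref{sec:last} states some open problems.

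\section{Hardness Results}\label{sec:HR}

Here we consider the question of whether there is an embedding whose cost is at most a given bound.

\begin{theorem}\label{thm:hard}
If minor-closed classes $\M,\N$ of binary matroids satisfy none of {\rm (A), (B), (C)}, then {\sc Embed2}$(\M,\N)$ is W[1]-hard.
\end{theorem}

\begin{proof}
The class $\M$ contains all graphic matroids and $\N$ contains all free matroids. Moreover, $\M$ contains all binary matroids or $\N$ contains all planar ones.

In the first case we reduce from {\sc Perfect Code}, which asks for $k$ vertices whose closed neighbourhoods partition an $n$-vertex graph, and is W[1]-hard \cite{DF}. Let $E$ consist of the characteristic vectors of the closed neighbourhoods, each costing its Hamming weight. Let $P$ be independent and let $\psi$ map its sum to the all-ones vector. Embeddings of cost at most $n$ correspond to perfect codes of size $k$.

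In the second case we use the theorem of Chen, Grohe and Lin \cite{CGL} that finding a given rectangular grid as a subgraph is W[1]-hard. By \cite{AYZ} we may assume that the grid has at least three rows and three columns. It is then a subdivision of a 3-connected graph. By Whitney's 2-isomorphism theorem, a graph contains the grid if and only if its cycle matroid has a restriction isomorphic to that of the grid.
\end{proof}

\section{Structural Results}\label{sec:SR}

All vector spaces are over $\F$. We write $\sg Z$ for the sum of a multiset $Z$ of vectors. A \emph{part} of $Z$ is a nonempty submultiset. For a subspace $U$, a \emph{$U$-cycle} is a multiset with sum in $U$, and a \emph{$U$-circuit} is a minimal nonempty $U$-cycle. Every $U$-cycle can be partitioned into $U$-circuits. Every proper part of a $U$-circuit is independent modulo $U$.

A set of vectors is \emph{$t$-free} if its matroid has no $PG(t-1,2)$-minor. All members of a proper minor-closed class of binary matroids are $t$-free for some fixed $t$. For a matroid with ground set $A$ and rank function $r$, we measure branch-width using the connectivity function $\lambda(D)=r(D)+r(A\setminus D)-r(A)$. The grid theorem \cite{GGWgrid} states that, for each $s$, every binary matroid of large enough branch-width has the cycle matroid of the $s\times s$ grid as a minor. These cycle matroids themselves have unbounded branch-width.

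Throughout this section, $P$ is a set of vectors spanning a space $V$, $T$ is a subspace of $V$, and $P\cup\{0\}\subseteq R^\circ\subseteq R\subseteq V$. Later $P$ will be a copy of the pattern, $R$ will consist of the vectors that behave like elements of the host, and $R^\circ$ will consist of those the algorithm has discovered.

\begin{lemma}\label{lem:aff}
If $R$ is $t$-free and $2^m>(m+1)^{t\ell}$, then the set of sums of $\ell$ vectors of $R$ contains no affine subspace of dimension $m$.
\end{lemma}

\begin{proof}
Take coordinates with respect to a basis contained in $R$. An affine subspace of dimension $m$ projects bijectively onto some $m$ coordinates. The set $R$ does not shatter $t$ coordinates, since contracting the other basis vectors would give $PG(t-1,2)$. By the Sauer--Shelah lemma, $R$ has at most $(m+1)^t$ projections onto the $m$ coordinates. So the sums have at most $(m+1)^{t\ell}$.
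\end{proof}

A subspace $U\subseteq V$ is \emph{modular} if every $U$-circuit consisting of vectors of $R$ has its sum in $R$. This is a standard description of modular flats; compare \cite[Lemma 6.1]{GGWtr}.

\begin{lemma}\label{lem:cap}
The intersection of two modular subspaces $U$ and $U'$ is modular.
\end{lemma}

\begin{proof}
Partition a $(U\cap U')$-circuit of vectors of $R$ into $U$-circuits. Their sums lie in $R\cap U$ and form a $U'$-circuit. Hence the total sum lies in $R$.
\end{proof}

Let $\cl(S)$ denote the smallest modular subspace containing $S$. A vector or subspace has \emph{price} at most $c$ if it lies in $\cl(T\cup X)$ for some $X\subseteq R^\circ$ with $|X|\le c$. Price is subadditive under sums. We call $R^\circ$ \emph{$c$-closed} if it contains every vector of $R$ of price at most $c$.

The \emph{boundary} of a set $D\subseteq P$ is
$$\partial D=\spn D\cap(\spn{P\setminus D}+T).$$
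For disjoint $D',D''$ we have $\partial(D'\cup D'')\subseteq\partial D'+\partial D''$. A nonempty set $D$ is \emph{$c$-decomposable} if $\partial D$ has price at most $c$ and either $|D|=1$ or $D$ is a disjoint union of two $c$-decomposable sets. We shall prove that $P$ is $c$-decomposable for some $c$ independent of $|P|$.

For the next four lemmas fix a set $A\subseteq P$ and a modular subspace $G\supseteq\partial A$. Let $A/G$ be the matroid on $A$ represented by the images in $V/G$, and let $\lambda$ be its connectivity function. For $D\subseteq A$ put
$$\Delta(D)=\spn D\cap(\spn{A\setminus D}+G).$$
Then $\partial D\subseteq\Delta(D)$, and the image of $\Delta(D)$ in $V/G$ has dimension $\lambda(D)$. Also, $\Delta(D)$ is spanned by the vectors $\sg(C\cap D)$, where $C\subseteq A$ is a $G$-circuit.

\begin{lemma}\label{lem:bw}
There is $\omega=\omega(t,w)\ge1$ such that, if $R$ is $t$-free and $P$ has branch-width at most $w$, then $A/G$ has branch-width at most $\omega$.
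\end{lemma}

\begin{proof}
Choose $m$ with $2^m>(m+1)^t$. Choose $s$ so that the cycle matroid of the $s\times s$ grid has branch-width greater than $w+2m$. Let $\Gamma$ be a grid containing $s\times s$ subgrids $\Gamma_1,\dots,\Gamma_m$ side by side, with an unused column on both sides of each and an unused row below.

If the branch-width of $A/G$ is large enough, there is a set $C\subseteq A$, independent modulo $G$, such that some elements of $A\setminus C$ represent the edges of $\Gamma$ modulo $G\oplus\spn C$. For an even subgraph $Z$ of $\Gamma$, let $\theta(Z)$ be the $G$-component of $\sg Z\in G\oplus\spn C$. The map $\theta$ is linear. If $Z$ is a simple cycle, then $Z$ together with a suitable subset of $C$ is a $G$-circuit with sum $\theta(Z)$. Thus $\theta(Z)\in R$.

Suppose $\theta$ has rank at least $m$ on the cycle space of every $\Gamma_i$. Then we can choose unit squares $Q_i$ of $\Gamma_i$ with $\theta(Q_1),\dots,\theta(Q_m)$ independent. Let $Z$ be a simple cycle that crosses each $\Gamma_i$ along the row of the top edge of $Q_i$, changes rows in the unused columns, and returns along the unused row. Adding any of the $Q_i$ to $Z$ gives a simple cycle. So $R$ contains an affine subspace of dimension $m$, contrary to Lemma \ref{lem:aff}.

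Hence $\theta$ has rank less than $m$ on some $\Gamma_i$. The edges of $\Gamma_i$, taken modulo $\spn C$, form a minor of $P$ whose cycle space has codimension less than $m$ in that of $\Gamma_i$. The connectivity functions of the two matroids differ by at most $2m$. This contradicts the choice of $s$.
\end{proof}

The next lemma is the usual splitting step in approximating branch-width; see \cite{OS}.

\begin{lemma}\label{lem:split}
If $A/G$ has branch-width at most $\omega$, where $\omega\ge1$, then every $D\subseteq A$ can be partitioned into at most $2^{\lambda(D)}$ sets $D_i$ with $\lambda(D_i)\le3\omega$.
\end{lemma}

\begin{proof}
It suffices to split a set $D$ with $\lambda(D)>3\omega$ into two sets of smaller connectivity. Work in $A/G$. Take a basis $B$ of $A\setminus D$ and a maximal $C\subseteq B$ that stays independent when $D$ is contracted. Then $W=B\setminus C$ has $\lambda(D)$ elements. After contracting $C$, the set $W$ is independent and spanned by $D$. Connectivity does not increase in minors, so $\lambda(D\cup S)\ge|W\setminus S|$ for all $S\subseteq A$. Submodularity now gives $\lambda(D\cap S)\le\lambda(S)+|W\cap S|$.

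Some edge of the branch-decomposition has at most $2|W|/3$ elements of $W$ on each side. For either side $S$ we get $\lambda(D\cap S)\le\omega+2\lambda(D)/3<\lambda(D)$.
\end{proof}

Call $D\subseteq A$ \emph{$g$-tame} if $\lambda(D)\le g$ and $\sg(C\cap D)$ has price at most $g$ for every $G$-circuit $C\subseteq A$. A set of low connectivity need not be tame. The key lemma says that it becomes tame after removing a set with a small boundary.

\begin{lemma}\label{lem:core}
For all $t,\ell\ge1$ there is $g=g(t,\ell)\ge 1$ with the following property. If $R$ is $t$-free and $R\cap G\subseteq R^\circ$, then every $D\subseteq A$ with $\lambda(D)\le\ell$ is a disjoint union of a $g$-tame set $K$ and a set $J$ with $\dim\Delta(J)\le g$. Either set may be empty.
\end{lemma}

\begin{proof}
Choose $m\ge1$ with $2^m>(m+1)^{t\ell}$, and put $q=2^\ell m$. Let $V_0=\spn D$, $G_0=G\cap V_0$ and $R_0=R\cap V_0$.

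\smallskip
\textbf{Linking vectors to $G_0$.} This step is a form of Tutte's linking theorem. A \emph{split} is a pair $(V_1,V_2)$ of subspaces of $V_0$ with $R_0\subseteq V_1\cup V_2$ and $G_0\subseteq V_2$. Its \emph{order} is
$$\dim(V_1\cap V_2)=\dim V_1+\dim V_2-\dim V_0.$$
For $F\subseteq V_0$ let $\kappa(F)$ be the least order of a split with $F\subseteq V_1$. Two splits $(V_1,V_2)$ and $(V_1',V_2')$ give the splits $(V_1\cap V_1',V_2+V_2')$ and $(V_1+V_1',V_2\cap V_2')$, with the same total order. Thus $\kappa$ is submodular. Also $\kappa(\emptyset)=0$, and adding a vector to $F$ increases $\kappa$ by 0 or 1. So $\kappa$ is the rank function of a matroid on $V_0$.

Suppose $\kappa(F)=|F|$. The split $(\spn F,V_0)$ shows that $F$ is linearly independent. For any partition $R_0=R_1\cup R_2$, the pair $(\spn{R_1\cup F},\spn{R_2}+G_0)$ is a split of order at least $|F|$. Hence the rank of $R_1$ modulo $\spn F$ plus the rank of $R_2$ modulo $G_0$ is at least $\dim V_0-\dim G_0$. The matroid intersection theorem therefore gives an independent set $I_F\subseteq R_0$ with
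\begin{equation}\label{eq:link}
V_0=G_0\oplus\spn{I_F}\quad\mbox{and}\quad\spn{I_F}\cap\spn F=\{0\}.
\end{equation}

\smallskip
\textbf{Marking elements.} Let $B_1\subseteq D$ and $B_2\subseteq A\setminus D$ each be maximal independent modulo $G$. The $G$-cycles contained in $B_1\cup B_2$ form a space of dimension $\lambda(D)$ under symmetric difference. So do the subsets of $B_2$ with sum in $G+V_0$.

Fix a $G$-circuit $\tau\subseteq B_1\cup B_2$. A \emph{piece} is a subset $r\subseteq\tau$ that meets $B_2$ and has $\sg r\in R$. Put $f(r)=\sg(r\cap B_1)$. We construct pieces $r_1,r_2,\dots$ and elements $x_1,x_2,\dots$ of $\tau\cap B_2$ such that $x_a\in r_b$ exactly when $a=b$, and such that the vectors $f_a=f(r_a)$ are $\kappa$-independent. After $i$ steps we also have a set $Y\subseteq\tau\cap B_2$, disjoint from $r_1,\dots,r_i$, with the property
\begin{quote}
$(*)$ for every piece $r$ avoiding $Y\cup\{x_1,\dots,x_i\}$, the vector $f(r)$ lies in the $\kappa$-closure of $\{f_1,\dots,f_i\}$.
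\end{quote}
Start with $i=0$ and $Y=\tau\cap B_2$. At each step shrink $Y$ to a minimal set satisfying $(*)$, and stop if it is empty. Otherwise pick $x_{i+1}\in Y$. By minimality, some piece $r_{i+1}$ meets $Y\cup\{x_1,\dots,x_i\}$ exactly in $x_{i+1}$ and has $f(r_{i+1})$ outside the closure. Remove $x_{i+1}$ from $Y$ and continue.

We claim that fewer than $m$ steps are made. Otherwise apply (\ref{eq:link}) to $F=\{f_1,\dots,f_m\}$. Let $\pi$ be the projection of $V_0$ onto $G_0$ along $\spn{I_F}$, so that the vectors $\pi(f_a)$ are independent. For $S\subseteq\{1,\dots,m\}$, let $\mathcal Z_S$ consist of the pieces $r_a$ with $a\in S$, and of the singletons $\{z\}$ for those $z\in\tau\cap B_2$ that lie in an even number of these pieces. The intersections of the members of $\mathcal Z_S$ with $B_2$ have symmetric difference $\tau\cap B_2$. They are linearly independent as sets, because for $a\in S$ only $r_a$ contains $x_a$.

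The sums of the members of $\mathcal Z_S$ are vectors of $R$, and their total is $\sg\tau+\sg(\tau\cap B_1)+\sum_{a\in S}f_a$. Adding a suitable subset of $I_F$ to these vectors gives a $G$-cycle with sum
$$\sigma_S=\sg\tau+\pi(\sg(\tau\cap B_1))+\sum_{a\in S}\pi(f_a).$$
Partition this cycle into $G$-circuits. Each circuit uses a member of $\mathcal Z_S$, since $I_F$ is independent modulo $G$. For each circuit, take the symmetric difference of the members it uses and intersect it with $B_2$. The resulting sets are linearly independent and have sums in $G+V_0$. Hence there are at most $\ell$ circuits. As $G$ is modular, every $\sigma_S$ is a sum of $\ell$ vectors of $R$. The vectors $\sigma_S$ form an affine subspace of dimension $m$, which contradicts Lemma \ref{lem:aff} and proves the claim.

\smallskip
\textbf{The partition.} Let $X_\tau$ be the set of elements $x_a$ obtained for $\tau$. There are at most $2^\ell$ circuits $\tau$. By $(*)$ there is thus a split $(V_1,V_2)$ of order at most $q$ such that $f(r)\in V_1$ for every $\tau$ and every piece $r$ of $\tau$ avoiding $X_\tau$. Put $J=D\cap V_1$ and $K=D\setminus J$. Then $K\subseteq V_2$.

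Let $S\subseteq D$ be linearly independent. Its subsets with sum in $V_1\cap V_2$ form a space of dimension at most $q$. So some $X'_S\subseteq S$ of size at most $q$ meets all the nonempty ones. For $r\subseteq S\setminus X'_S$ it follows that
\begin{equation}\label{eq:side}
\sg r\in V_1\ \Rightarrow\ r\subseteq J,\qquad\qquad \sg r\in V_2\ \Rightarrow\ r\subseteq K.
\end{equation}
Indeed, in the first case $\sg(r\cap K)\in V_1\cap V_2$, and in the second $\sg(r\cap J)\in V_1\cap V_2$.

\smallskip
\textbf{Prices.} First consider one of the circuits $\tau$. Let $X=X_\tau\cup X'_{\tau\cap B_1}$ and $U=\cl(X\cup\{\sg\tau\})$. Partition the $U$-cycle $\tau\setminus X$ into $U$-circuits $r$. Each has $\sg r\in R\cap U$. If $r$ meets $B_2$, then $f(r)\in V_1$, so $r$ avoids $K$ by (\ref{eq:side}). Otherwise $\sg r\in R_0\subseteq V_1\cup V_2$, so $r\subseteq J$ or $r\subseteq K$. Hence $\sg(\tau\cap K)\in U$. Since $\sg\tau\in R\cap G\subseteq R^\circ$, this vector has price at most $2q+1$.

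Next consider a $G$-circuit $C\subseteq D$ and pick $x\in C$. The same argument with $X=\{x\}\cup X'_{C\setminus\{x\}}$ shows that $\sg(C\cap K)$ and $\sg(C\cap J)$ have price at most $q+2$. Let
$$L=\{\sg(Z\cap J):\ Z\subseteq D\mbox{ is a $G$-cycle}\}.$$
Since $G_0\subseteq V_2$, this is a subspace of $V_1\cap V_2$. It is therefore spanned by at most $q$ vectors $\sg(C\cap J)$ as above, and has price at most $q(q+2)$.

Finally, let $C\subseteq A$ be a $G$-circuit meeting both $D$ and $A\setminus D$, and put $C_1=C\cap D$. Choose $Z_1\subseteq B_1$ and $Z_2\subseteq B_2$ whose sums are congruent to $\sg C_1$ modulo $G$. Both $Z=Z_1\cup Z_2$ and $C_1\cup Z_2$ are $G$-cycles. Each consists of a subset of $D$ and a subset of $A\setminus D$ that are independent modulo $G$. So each has nullity at most $\ell$ in $A/G$ and is a disjoint union of at most $\ell$ $G$-circuits. Consequently $Z'=C_1\mathbin{\triangle}Z_1$ is a $G$-cycle in $D$, and $\sg Z'=\sg Z+\sg(C_1\cup Z_2)$ is a sum of at most $2\ell$ vectors of $R\cap G$. Now
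\begin{align*}
\sg(C\cap K)&=\sg(Z\cap K)+\sg Z'+\sg(Z'\cap J),\\
\sg(C\cap J)&=\sg(Z\cap J)+\sg(Z'\cap J).
\end{align*}
By the first identity, $\sg(C\cap K)$ has price at most $g=\ell(2q+1)+2\ell+q(q+2)$. In the second, $Z$ ranges over a space of dimension at most $\ell$ and the last term lies in $L$. Thus $\dim\Delta(J)\le\ell+q\le g$. Lastly, $\lambda(K)\le\lambda(D)+\lambda(J)\le2\ell+q\le g$.
\end{proof}

For case (B) a simpler fact suffices. We use the theorem of Geelen, Gerards and Whittle \cite{GGWco} that a binary matroid with no $M(K_s)$-minor and rank greater than some $\rho(s)\ge1$ has two disjoint cocircuits. The argument is a variant of \cite[Lemma 6.2]{GGWtr}.

\begin{lemma}\label{lem:round}
If $R$ has no $M(K_s)$-minor and $D$ is a connected component of $A/G$, then $\Delta(D)$ is spanned by at most $\rho(s)$ vectors of $R\cap G$.
\end{lemma}

\begin{proof}
Here $\Delta(D)=G\cap\spn D$ is spanned by sums of $G$-circuits, which lie in $R$. Suppose its dimension exceeds $\rho(s)$. Then $R\cap\Delta(D)$ is covered by two distinct hyperplanes $H_1,H_2$ of $\Delta(D)$. Choose $a\in H_1\setminus H_2$ and $b\in H_2\setminus H_1$. Add them to $D$ as new elements and work modulo $H_1\cap H_2$.

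The resulting matroid is connected, because contracting $a,b$ leaves a connected matroid, and $a,b$ are nonloops spanned by $D$. So it has a circuit $C\cup\{a,b\}$ with $C\subseteq D$. Then $C$ is a $G$-circuit whose sum lies outside $H_1\cup H_2$. This contradicts the modularity of $G$.
\end{proof}

\begin{theorem}\label{thm:dec}
Suppose that either {\rm(i)} $R$ is $t$-free and $P$ has branch-width at most $w$, or {\rm(ii)} $R$ has no $M(K_s)$-minor. There is a constant $c$, depending only on $t,w$ or on $s$, such that if $R^\circ$ is $c$-closed and $P\neq\emptyset$, then $P$ is $c$-decomposable.
\end{theorem}

\begin{proof}
(i) Put $\omega=\omega(t,w)$, $g=g(t,3\omega)$, $\mu=2^{g+1}$, $c_1=\mu g(\mu g+g+1)$ and $c=2c_1+\mu g^2+1$. We prove the following statement by induction on $|D|$, for all $A$ and $G$ at once.
\begin{quote}
Let $A\subseteq P$ and $G=\cl(T\cup X)\supseteq\partial A$, where $X\subseteq R^\circ$ and $|X|\le c_1$. Then every nonempty $g$-tame set $D\subseteq A$ is $c$-decomposable.
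\end{quote}
Since $R^\circ$ is $c$-closed, $R\cap G\subseteq R^\circ$. Hence $A$ itself is 1-tame. The theorem follows by taking $D=A=P$ and $G=\cl(T)$.

The case $|D|=1$ is clear. Otherwise pick $d\in D$. As $\lambda(D\setminus\{d\})\le g+1$, Lemmas \ref{lem:bw} and \ref{lem:split} partition $D\setminus\{d\}$ into at most $\mu$ sets of connectivity at most $3\omega$. Lemma \ref{lem:core} splits the $i$th of them into $K_i$ and $J_i$. Each nonempty $K_i$ is $c$-decomposable by induction.

Let $J=\bigcup_iJ_i$, so that $\dim\Delta(J)\le\mu g$. For each $G$-circuit $C\subseteq A$, the vector
$$\sg(C\cap J)=\sg(C\cap D)+\sg(C\cap\{d\})+\sum_i\sg(C\cap K_i)$$
has price at most $g+1+\mu g$. Therefore $\Delta(J)$, and with it $\partial J$, lies in some $G'=\cl(T\cup X')$ with $X'\subseteq R^\circ$ and $|X'|\le c_1$. This bound does not involve $|X|$, so prices do not accumulate. If $J$ is nonempty, it is $c$-decomposable by induction, applied with $J$ and $G'$ in place of $A$ and $G$.

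Each $\Delta(K_i)$ is spanned modulo $G$ by at most $g$ vectors of price at most $g$. So the space $\spn d+\Delta(J)+\sum_i\Delta(K_i)$ has price at most $c$. It contains the boundary of every union of the sets $\{d\}$, $J$ and $K_i$. Merging these sets one at a time shows that $D$ is $c$-decomposable.

(ii) Put $c=\rho(s)+1$. We show by induction on $|A|$ that a nonempty set $A$ is $c$-decomposable whenever $\partial A\subseteq\cl(T\cup X)$ with $X\subseteq R^\circ$ and $|X|\le\rho(s)$. If $|A|\ge2$, pick $d\in A$ and let $G=\cl(T\cup X\cup\{d\})$. Then $d$ is a loop of $A/G$, so all components of $A/G$ are smaller than $A$. They are $c$-decomposable by Lemma \ref{lem:round} and induction. Every union of components has its boundary in $G$, so they can be merged.
\end{proof}

\section{Algorithmic Results}\label{sec:AR}

In this section $E$ is a $t$-free set of $n$ vectors, where $t$ is fixed, and all vectors lie in $\spn E$. A quantity is \emph{bounded} if it is at most a computable function of the parameters named ($j$, $L$ or $k$). \emph{FPT time} means a bounded factor times a polynomial in the input size, whose degree is independent of these parameters.

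A vector $y$ is \emph{$(j,L)$-robust} if, for every subspace $Y\ni y$ of dimension at most $L$, some $Y$-circuit of at most $j$ vectors of $E$ has sum $y$. Elements of $E$ are always robust. In a graph, a typical robust vector is $u+v$, where $u$ and $v$ are joined by many short internally disjoint paths.

\begin{lemma}\label{lem:sub}
Let $y_1,\dots,y_m$ be $(j,L)$-robust vectors in a subspace $Y$, with $\dim Y+mj\le L$.
\begin{enumerate}
\item[(a)] The matroid of the set $\{y_1,\dots,y_m\}\setminus\{0\}$ is isomorphic to a minor of that of $E$.
\item[(b)] If $y_1,\dots,y_m$ form a $W$-circuit for a subspace $W\subseteq Y$, then some $W$-circuit of at most $mj$ vectors of $E$ has the same sum.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y_0=Y$. Successively choose a $Y_{i-1}$-circuit $Z_i$ of at most $j$ vectors of $E$ with sum $y_i$, and put $Y_i=Y_{i-1}+\spn{Z_i}$. Remove one member from each $Z_i$. The remaining vectors are jointly independent modulo $Y$. Contracting them is injective on $Y$ and identifies the removed member of $Z_i$ with $y_i$. This gives (a).

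A part of the multiset union of the $Z_i$ with sum in $Y$ consists of whole sets $Z_i$. Indeed, the last $Z_i$ that it met only partially would have a proper part with sum in $Y_{i-1}$. This gives (b).
\end{proof}

We need a theorem of F\"uredi \cite{Fur}. For all $i,s$ there is a computable $\varepsilon>0$ such that every family $\mathcal F$ of $i$-element sets has a subfamily $\mathcal F^*$ of size at least $\varepsilon|\mathcal F|$ with the following property: the intersection of any two distinct members of $\mathcal F^*$ is the kernel of a sunflower with $s$ members of $\mathcal F^*$.

\begin{lemma}\label{lem:count}
Let $L(j)=j(j+2)2^t$. The number of $(j,L(j))$-robust vectors is at most a bounded multiple of $(n+1)^t$.
\end{lemma}

\begin{proof}
Give the $i$th element of $E$ weight $2^n+2^{i-1}$, so that distinct subsets have distinct weights. Call a subset of $E$ \emph{canonical} if it is the lightest subset with its sum. Subsets of canonical sets are canonical. In particular, canonical sets are independent. Each robust vector is the sum of a canonical set of size at most $j$.

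Let $\mathcal F$ consist of those of these sets that have a given size, and take $\mathcal F^*$ for $s=j2^{j2^t}+1$. By the Sauer--Shelah lemma it suffices to show that $\mathcal F^*$ shatters no set $X$ of size $t$. Suppose it does, and choose $A_X\in\mathcal F^*$ containing $X$. For each $I\subsetneq X$, there is then a sunflower with $s$ members whose kernel lies in $A_X$ and meets $X$ in $I$.

We choose a member $A_I$ of each of these sunflowers in turn. Let $Y$ be the span of the sets chosen so far, including $A_X$. Let $N$ be the union of all canonical sets of size at most $j$ with sum in $Y$. Then $N$ contains the chosen sets and $|N|<s$, so we can choose $A_I$ with its petal disjoint from $N$. All subsets of this petal are canonical. Hence the petal is independent modulo $Y$.

In the end $B=\bigcup_{I\subseteq X}A_I$ is independent, and $A_I\cap X=I$ for all $I$. The set $B\cup\{\sg A_I:I\subseteq X\}$ is $t$-free by Lemma \ref{lem:sub}(a). But contracting $B\setminus X$ in it gives $PG(t-1,2)$, a contradiction.
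\end{proof}

The next lemma is a standard fingerprinting construction.

\begin{lemma}\label{lem:hash}
In time polynomial in $r$ and $2^s$ one can list linear maps $\F^r\to\F^s$ such that, for any set of fewer than $2^s$ nonzero vectors, some listed map sends none of them to zero.
\end{lemma}

\begin{proof}
View vectors as polynomials of degree less than $r$, and take the smallest field of characteristic two with at least $2^sr$ elements. For all field elements $\alpha,\beta$, list the map taking $v$ to the first $s$ coordinates of $\beta v(\alpha)$. Some $\alpha$ is a root of none of the given polynomials. For this $\alpha$ and a random $\beta$, each is sent to zero with probability $2^{-s}$.
\end{proof}

We now show how to test robustness. The method is in the spirit of iterative compression \cite{RSV}, but what is compressed is a description of all solutions.

\begin{lemma}\label{lem:test}
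There is a procedure {\sc Test}$(y,j,L)$, running in FPT time, which either accepts, in which case $y$ is $(j,L)$-robust, or returns a \emph{witness}. A witness is a subspace $W\ni y$ of dimension at most $1+j^32^L$ such that no $W$-circuit of at most $j$ vectors of $E$ has sum $y$.
\end{lemma}

\begin{proof}
Multisets in this proof consist of vectors of $E$ unless stated otherwise. For a set $F$ of vectors, a nonempty multiset is \emph{$F$-built} if its sum lies in $F$ and it is a singleton or splits into two $F$-built parts. Call $F$ a \emph{scaffold} if all nonempty multisets of size at most $j$ and sum $y$ are $F$-built. The \emph{type} of $Z$ is $(\sg Z,|Z|)$. A \emph{context} for a type $(z,i)$ is a multiset $Q$ with $\sg Q=y+z$ and $|Q|+i\le j$.

\smallskip
\textbf{Queries.} Suppose we have a scaffold $F$, a type $(z,i)$ with a context $Q$, and a bounded set $S$ of types. In FPT time, polynomial also in $|F|$, we can find a multiset $Z$ of type $(z,i)$ with no proper part whose type is in $S$, or determine that none exists.

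To do so, take $2^s>2^j|S|$ and try each map $h$ of Lemma \ref{lem:hash}. Fill a table indexed by triples $(v,Q',\Pi)$, where $v\in F$, $Q'\subseteq Q$, and $\Pi$ is a multiset of at most $i$ vectors of $\F^s$. An entry stores one multiset $Z'$ with $h(Z')=\Pi$ and $\sg Z'+\sg Q'=v$. Start with the entries having $|Z'|+|Q'|=1$, and combine pairs of entries whenever the result has a valid index. Finally, check directly the multisets stored at indices $(y,Q,\Pi)$ with $|\Pi|=i$.

If a suitable $Z$ exists, its union with $Q$ is $F$-built, so the entry $(y,Q,h(Z))$ is filled. For some $h$ we have $h(\sg Z')\ne h(v)$ for all proper parts $Z'$ of $Z$ and all $(v,|Z'|)\in S$. For this $h$ the stored multiset is suitable too.

\smallskip
\textbf{Exploring a type.} Let $i\ge2$. Start with $S=\emptyset$ and repeat the query, each time adding to $S$ the types of all proper parts of the answer. Stop when there is no answer or when $j2^L$ answers have been found. In the latter case call $(z,i)$ \emph{rich}.

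If $(z,i)$ is rich, then $z$ is $(j,L)$-robust. Indeed, let $Y\ni z$ have dimension at most $L$. There are fewer than $j2^L$ types $(v,i')$ with $v\in Y$ and $1\le i'<i$, and each occurs as the type of a proper part in at most one answer. So some answer is a $Y$-circuit. If $(z,i)$ is not rich, then every multiset of this type has a proper part of the same type as a proper part of an answer.

\smallskip
\textbf{Compressing a scaffold.} In this step explore with $L(j)$ in place of $L$. Generate types, starting from $(y,1),\dots,(y,j)$ with the empty context, and explore each generated type $(z,i)$ with $i\ge2$ once. Let $Q$ be its context.
\begin{itemize}
\item If the type is rich, then for each $e\in E$ generate $(e,1)$ and $(z+e,i-1)$. The latter has the context obtained by adding $e$ to $Q$.
\item Otherwise generate the type of each proper part of each answer. Its context is $Q$ together with the rest of that answer.
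\end{itemize}
Let $F'$ be the set of vectors occurring in generated types. By induction on $i$, every multiset of a generated type $(z,i)$ is $F'$-built. So $F'$ is a scaffold. Each generated type is reached from an initial type, or from a child of a rich type, by fewer than $j$ steps with bounded branching. By Lemma \ref{lem:count}, $|F'|$ is at most a bounded multiple of $(n+1)^{t+1}$, whatever the size of $F$.

\smallskip
\textbf{Finding a scaffold.} Let $e_1,\dots,e_r\in E$ be a basis of $\spn E$. Consider the images of $E$ and $y$ modulo $\spn{e_1,\dots,e_a}$, for $a=r,r-1,\dots,0$. Each image of $E$ is $t$-free. For $a=r$ the set $\{0\}$ is a scaffold. The preimage of a scaffold for $a$ is a scaffold for $a-1$ of twice the size, and we compress it at once. After $r$ rounds we have a scaffold for $E$ and $y$.

Accept if $y\in E$. Otherwise explore $(y,2),\dots,(y,j)$ with the given $L$, and accept if one of them is rich. If none is, return the span of $y$ and all the answers.
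\end{proof}

\begin{lemma}\label{lem:list}
Suppose $\M$ and $\N$ satisfy {\rm(A)} or {\rm(B)}. Given an instance of {\sc Embed2}$(\M,\N)$ with $k\ge1$, one can compute in FPT time a list $\mathcal Y$ of subspaces of bounded dimension with the following property. Let $T$ be the image of $\psi$. For every embedding $\varphi$, the set $\varphi(P)$ can be split recursively in two, down to singletons, so that the boundary of each set that occurs lies in a member of $\mathcal Y$.
\end{lemma}

\begin{proof}
In both cases the members of $\M$ are $t$-free for a fixed $t$. In case (A) the grid theorem bounds the branch-width in $\N$, and in case (B) some $M(K_s)$ is not in $\M$. Let $c$ be the corresponding constant of Theorem \ref{thm:dec}.

Put $b=2^k$, and $j_i=(k+1)^i$ for $0\le i\le b$. Define
$$L_b=L(j_b)+k+2^kj_b,\qquad L_{i}=L_{i+1}+(1+j_{i+1}^32^{L_{i+1}})+k+j_{i+1}\quad(0\le i<b).$$
To \emph{examine} a vector $y$ means to run {\sc Test}$(y,j_i,L_i)$ for $i=1,\dots,b$. For a set $X$ of at most $c$ vectors, let $Y_0=T+\spn X$. Let $Y_{a+1}$ be the sum of $Y_a$ and all witnesses returned when the vectors of $Y_a$ are examined. Put $Y(X)=Y_{k+1}$. Its dimension is bounded.

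Start with $E^+=E\cup\{0\}$. For every $X\subseteq E^+$ with $|X|\le c$, examine the vectors of $Y(X)$ and add to $E^+$ those accepted by some test. Repeat until nothing is added. Accepted vectors are $(j_b,L_b)$-robust, so this takes FPT time by Lemma \ref{lem:count}. Let $\mathcal Y$ consist of all the spaces $Y(X)$ computed.

Fix an embedding $\varphi$ and put $V=\spn{\varphi(P)}$. Let $R_i$ consist of 0 and the $(j_i,L_i)$-robust vectors of $V$. These sets are nested and $|V|\le2^k$, so $R_i=R_{i+1}$ for some $i<b$. Call this set $R$. By Lemma \ref{lem:sub}(a), the matroid of $R\setminus\{0\}$ is in $\M$.

We claim that $\cl(T\cup X)\subseteq Y(X)$ for $X\subseteq V$ with $|X|\le c$. For some $a\le k$ we have $Y_a\cap V=Y_{a+1}\cap V$. It suffices to show that this space $U$ is modular. Suppose a $U$-circuit $Z$ of vectors of $R$ has sum $y\notin R=R_{i+1}$. Then {\sc Test}$(y,j_{i+1},L_{i+1})$ returns a witness $W$, and $W\cap V\subseteq U$. Hence $Z$ is a $W$-circuit. It has at most $k+1$ members, all nonzero and so $(j_i,L_i)$-robust. Lemma \ref{lem:sub}(b), with $Y=W+V$, gives a $W$-circuit of at most $j_{i+1}$ vectors of $E$ with sum $y$. This contradicts the definition of a witness.

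Every nonzero $y\in R$ is accepted by {\sc Test}$(y,j_{i+1},L_{i+1})$, since a witness would have dimension at most $L_i$. By the claim, $R^\circ=R\cap E^+$ is therefore $c$-closed. Theorem \ref{thm:dec} shows that $\varphi(P)$ is $c$-decomposable, and by the claim each boundary in the decomposition lies in a member of $\mathcal Y$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\M$ and $\N$ be minor-closed classes of binary matroids. If one of {\rm(A), (B), (C)} holds, then {\sc Embed2}$(\M,\N)$ is fixed-parameter tractable. Otherwise it is W[1]-hard.
\end{theorem}

\begin{proof}
Hardness is Theorem \ref{thm:hard}. In case (C), try all images of a basis of $P$. In cases (A) and (B), compute $\mathcal Y$ by Lemma \ref{lem:list}.

We first deal with injectivity, as in colour-coding \cite{AYZ}. Try every map $h:\spn E\to\F^k$ of Lemma \ref{lem:hash} and every injective linear map $\eta:\spn P\to\F^k$. Allow $p\in P$ to be mapped to $e\in E$ only if $h(e)=\eta(p)$. A linear map obeying this rule is injective, and every embedding obeys it for some $h$ and $\eta$.

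Define boundaries in the pattern using the domain of $\psi$ as $T$. A \emph{state} is a pair $(D,\chi)$, where $\emptyset\ne D\subseteq P$ and $\chi$ is a linear map from $\partial D$ into a member of $\mathcal Y$. The number of states is a bounded multiple of $|\mathcal Y|$. For each state, in order of increasing $|D|$, we store the cheapest linear map found on $\spn D$ that extends $\chi$ and sends $D$ to allowed elements.

For singletons try all allowed images. For a partition $D=D'\cup D''$, try all pairs of stored maps whose states agree on $\partial D'\cap\partial D''$. This space equals $\spn{D'}\cap\spn{D''}$, so the two maps have a unique common extension to $\spn D$. Since $\partial D\subseteq\partial D'+\partial D''$, the restriction of the extension to $\partial D$ depends only on the two states. If this restriction defines a state, update its entry.

Any map stored at $(P,\psi)$ is an embedding. Conversely, let $\varphi$ be an embedding that obeys the rule for $h$ and $\eta$. Use induction along the decomposition given by Lemma \ref{lem:list}. For each set $\varphi(D)$ in it, the entry of $(D,\varphi|_{\partial D})$ costs at most as much as $\varphi$ does on $D$. Hence an optimal embedding is found.
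\end{proof}

\begin{corollary}\label{cor}
Fix a proper minor-closed class $\M$ of binary matroids and integers $w,h$. The following problems are fixed-parameter tractable with parameter $k$.
\begin{enumerate}
\item[(a)] Decide whether a member of $\M$ has a restriction isomorphic to a given $k$-element binary matroid of branch-width at most $w$, both being given by matrices.
\item[(b)] Given any number of weighted systems over $\F$ with the same weights and left-hand sides, whose matroid is in $\M$, find a lightest set of at most $k$ equations whose deletion makes every system consistent. This includes {\sc MaxLin2-B}[$W$] on $\M$.
\item[(c)] Given such left-hand sides, decide whether deleting at most $k$ of them can lower their rank by $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is case (A). For the others, the host consists of the columns of the matrix $H$ of Section \ref{sec:i}. The duals of the members of $\M$ form a proper minor-closed class. In (b), the deleted columns must span $Hb$ for every right-hand side $b$, and may be taken independent. If these vectors span a space of dimension at most $k$, try all independent patterns of size at most $k$ and all injective maps $\psi$ onto that space; otherwise there is no solution. In (c), the drop in rank equals the nullity of the deleted columns. Try all patterns of size at most $k$ and nullity $h$; they have branch-width at most $h$.
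\end{proof}

\section{Discussion}\label{sec:last}

Theorem \ref{thm:main} locates the boundary of tractability of {\sc Embed2} among all pairs of minor-closed classes over $\F$. It shows that, as far as fixed-parameter tractability for minor-closed classes of patterns is concerned, every proper minor-closed class containing the graphic matroids behaves exactly like the class of graphs.

The dependence on $k$ in our algorithm is very large, and we have not tried to reduce it. For regular matroids, {\sc Space Cover} can be solved in single-exponential time \cite{FGLS}. We do not know whether this is possible in every proper minor-closed class. The degree of the polynomial in case (A) must grow with the branch-width of the patterns unless FPT${}={}$W[1], in the sense that a single algorithm with a fixed degree would solve {\sc Clique}.

Our results concern $\F$ only. Over a larger field a linear dependency need not split into disjoint circuits, and both Lemma \ref{lem:count} and Lemma \ref{lem:test} rely on working with subsets in place of linear combinations. We leave open whether the classification extends to every finite field, with the hypothesis on $\M$ in (A) replaced by omitting some matroid representable over the prime subfield.

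\begin{thebibliography}{99}

\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick, Color-coding. {\em J. ACM} 42 (1995), 844--856.

\bibitem{CGL} Y. Chen, M. Grohe and B. Lin, The hardness of embedding grids and walls. {\em Proc. WG 2017}, 180--192.

\bibitem{CGJY} R. Crowston, G. Gutin, M. Jones and A. Yeo, Parameterized complexity of satisfying almost all linear equations over $\F$. {\em Theory Comput. Syst.} 52 (2013), 719--728.

\bibitem{DF} R.G. Downey and M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1]. {\em Theoret. Comput. Sci.} 141 (1995), 109--131.

\bibitem{FGLS} F.V. Fomin, P.A. Golovach, D. Lokshtanov and S. Saurabh, Covering vectors by spaces: regular matroids. {\em SIAM J. Discrete Math.} 32 (2018), 2512--2565.

\bibitem{FGLSc} F.V. Fomin, P.A. Golovach, D. Lokshtanov and S. Saurabh, Spanning circuits in regular matroids. arXiv:1607.05516.

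\bibitem{FGLSZ} F.V. Fomin, P.A. Golovach, D. Lokshtanov, S. Saurabh and M. Zehavi, Covering vectors by spaces in perturbed graphic matroids and their duals. {\em Proc. ICALP 2019}, 59:1--59:13.

\bibitem{Fur} Z. F\"uredi, On finite set-systems whose every intersection is a kernel of a star. {\em Discrete Math.} 47 (1983), 129--132.

\bibitem{GKO} T. Gaven\v{c}iak, D. Kr\'al' and S. Oum, Deciding first order logic properties of matroids. arXiv:1108.5457.

\bibitem{GGWco} J. Geelen, B. Gerards and G. Whittle, Disjoint cocircuits in matroids with large rank. {\em J. Combin. Theory Ser. B} 87 (2003), 270--279.

\bibitem{GGWgrid} J. Geelen, B. Gerards and G. Whittle, Excluding a planar graph from $GF(q)$-representable matroids. {\em J. Combin. Theory Ser. B} 97 (2007), 971--998.

\bibitem{GGWhc} J. Geelen, B. Gerards and G. Whittle, The highly connected matroids in minor-closed classes. {\em Ann. Comb.} 19 (2015), 107--123.

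\bibitem{GGWtr} J. Geelen, B. Gerards and G. Whittle, Triples in matroid circuits. arXiv:2611.20960.

\bibitem{GK} J. Geelen and R. Kapadia, Computing girth and cogirth in perturbed graphic matroids. {\em Combinatorica} 38 (2018), 167--191.

\bibitem{Hli} P. Hlin\v{e}n\'y, Branch-width, parse trees, and monadic second-order logic for matroids. {\em J. Combin. Theory Ser. B} 96 (2006), 325--351.

\bibitem{OS} S. Oum and P. Seymour, Approximating clique-width and branch-width. {\em J. Combin. Theory Ser. B} 96 (2006), 514--528.

\bibitem{Oxley} J. Oxley, {\em Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{RSV} B. Reed, K. Smith and A. Vetta, Finding odd cycle transversals. {\em Oper. Res. Lett.} 32 (2004), 299--301.

\end{thebibliography}

\end{document}
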